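# Twice Gateaux differentiability of $C^{1,1}$ functions and separability of the dual space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a separable Banach space has separable dual if and only if every $C^{1,1}$ function on it is twice Gateaux differentiable almost everywhere for every nondegenerate Gaussian measure. Here the difference quotients of the gradient are required to converge in norm. If the dual is not separable, twice Gateaux differentiability can fail on the whole of any prescribed $\sigma$-compact set. If the space contains $\ell_1$, it can fail almost everywhere on every line of a prescribed direction, even for a function with weak\* continuous second derivative. Nevertheless, on $C(K)$, $K$ compact metric, every $C^{1,1}$ function with weak\* continuous second derivative is twice Gateaux differentiable on a dense set.

## 0 Introduction.

This paper starts from the work of P. Georgiev and N. Zlateva [7], who carried the generalized Hessian matrix of [8] over to Banach spaces. Their second-order subdifferential $\partial^2f$ is built from limits of $f''(z)$, where $z$ runs over the set $G(f)$ of points at which $f':E\to E^*$ is Gateaux differentiable. To make this set large they assume that $E^*$ is separable, so that an infinite dimensional Rademacher theorem applies to $f'$.

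We ask whether this assumption is needed.

For arbitrary Lipschitz mappings into $E^*$ the answer is classical. If $E$ is separable and $E^*$ is not, then $E^*$ fails the Radon–Nikodým property (C. Stegall [14]) and contains a nowhere differentiable Lipschitz curve (see [1, Chapter 5]). But the mappings obtained from such a curve are not gradients. Moreover, gradients are hard to construct on these spaces, which have no Fréchet smooth bump function (see [5]).

In Section 2 we show that, for separable $E$, the second-order Rademacher theorem holds exactly when $E^*$ is separable. If $E^*$ is not separable, then no Borel probability measure gives such a theorem, and every $\sigma$-compact set is disjoint from some $G(f)$. In Section 3, for separable $E$ containing $\ell_1$, we obtain one function for which $G(f)$ is null on all lines of a given direction.

It is then natural to expect that points of twice differentiability need not exist at all in such spaces. Section 4 gives a result in the opposite direction. On $C(K)$, $K$ compact metric, $G(f)$ is dense whenever the $C^{1,1}$ function $f$ is everywhere twice strictly differentiable in the weak\* sense of [7]. The function of Section 3 is of this kind. So, as in the theorem of D. Preiss [13] on Fréchet derivatives, the points have to be found inside a set which may be null. We do not know whether strict differentiability can be omitted here.

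The norm topology is essential in these statements. In the weak\* sense $f'$ is differentiable almost everywhere on every separable space, by the scalar Rademacher theorem applied to countably many functions $f'(\cdot)[k]$. Generalized Hessians can also be defined on all normed spaces by other means [10]. The closest earlier results known to us concern the weaker notion of a second-order Taylor expansion along lines. J.M. Borwein and D. Noll [2] showed that convex $C^{1,1}$ functions on separable spaces have such expansions densely, while in infinite dimensions general convex functions may lack them almost everywhere for a given measure. Z. Wang [15] characterized the separable spaces on which all continuous convex functions have them densely.

We use trees in dual spaces [14], [6], lamination as in [9], [4], and a modification of the Borwein–Preiss variational principle [3].

## 1 Basic definitions and properties.

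Throughout, $E$ is a real separable Banach space, $U\subset E$ is open, $B(x,r)$ is a closed ball, and $\operatorname{meas}$ is the Lebesgue measure on $\mathbf R$. The class $C^{1,1}(U)$ consists of the Fréchet differentiable functions with locally Lipschitz derivative. For $f\in C^{1,1}(U)$ put
$$\Delta_sf(x;h)=\frac{f'(x+sh)-f'(x)}{s}\in E^*.$$

**Definition 1.1** *The function $f$ is twice Gateaux differentiable at $x$ if there is a bounded linear operator $f''(x):E\to E^*$ such that $\|\Delta_sf(x;h)-f''(x)h\|\to0$ as $s\to0$, for every $h\in E$. The set of these points is denoted by $G(f)$.*

**Definition 1.2** ([7, Definition 1.8]) *The function $f$ is twice strictly differentiable at $x$ if there is a bounded bilinear form $D^2f(x)$ such that*
$$\lim_{y\to x,\ s\downarrow0}\Delta_sf(y;h)[k]=D^2f(x)[h,k]\qquad\forall h,k\in E.$$
*We write $\mathcal S(U)$ for the class of $f\in C^{1,1}(U)$ having this property at every point of $U$.*

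**Proposition 1.3** *A function $f\in C^{1,1}(U)$ belongs to $\mathcal S(U)$ iff there are bounded bilinear forms $D(x)$, $x\in U$, such that every function $D(\cdot)[h,k]$ is continuous and, along segments in $U$,*
$$f'(x+sh)[k]-f'(x)[k]=\int_0^sD(x+\tau h)[h,k]\,d\tau. \tag{1.1}$$
*In this case $D=D^2f$.*

**Proof.** Sufficiency is clear. Let $f\in\mathcal S(U)$ and $\epsilon>0$. For $y$ near $x$ and small $s>0$, the number $\Delta_sf(y;h)[k]$ is within $\epsilon$ of $D^2f(x)[h,k]$. Letting $s\downarrow0$ we get the continuity. Formula (1.1) holds because a Lipschitz function of one variable is the integral of its right derivative. ∎

**Proposition 1.4** *Let $f_n\in\mathcal S(E)$ and $\|D^2f_n(x)\|\le C$ for all $n,x$. Suppose that $f_n$ and $f_n'$ converge uniformly, and that $D^2f_n(\cdot)[h,k]$ converges uniformly for all $h,k$ in a dense subspace. Then $f=\lim f_n$ belongs to $\mathcal S(E)$ and $\operatorname{Lip}f'\le C$.*

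**Proof.** By the uniform bound, $D^2f_n(\cdot)[h,k]$ converges uniformly for all $h,k\in E$. Pass to the limit in (1.1). ∎

In Sections 2 and 3 we fix $h\ne0$ and, after an equivalent renorming, write $E=\mathbf R\times F$ with the maximum norm and $h=(1,0)$. For a point $z=(t,x)$ consider the curve $\gamma(s)=\partial_xf(s,x)\in F^*$ and put
$$\omega(f;z)=\limsup_{s,s'\to t}\left\|\frac{\gamma(s)-\gamma(t)}{s-t}-\frac{\gamma(s')-\gamma(t)}{s'-t}\right\|.$$
This is a seminorm in $f$. It does not exceed $2\operatorname{Lip}f'$, and it vanishes if $z\in G(f)$.

**Remark 1.5** If $a<t<b$, the slope $(\gamma(b)-\gamma(a))/(b-a)$ is a convex combination of two difference quotients at $t$. Hence the slopes over two short intervals around $t$ differ by at most $\omega(f;z)+o(1)$.

## 2 Necessary and sufficient conditions for differentiability almost everywhere.

Below, $\sigma$ is a finite sequence of signs, $|\sigma|$ is its length, and $\sigma+$, $\sigma-$ are its two extensions. The first lemma is the usual tree construction [14], [6], with an additional estimate on a compact set.

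**Lemma 2.1** *Let $F$ be separable and $F^*$ nonseparable. Let $A\subset F$ be compact and $\epsilon_k>0$, $k\ge0$. There are $y_\sigma,d_\sigma$ in the unit ball of $F^*$ such that*
$$y_{\sigma\pm}=y_\sigma\pm d_\sigma,\qquad \|d_\sigma\|\ge\tfrac14,\qquad \sup_A|d_\sigma|\le\epsilon_{|\sigma|}.$$

**Proof.** By the Riesz lemma the dual ball contains an uncountable set $Y$ whose points are at mutual distances greater than $1/2$. The ball is $w^*$-compact and metrizable. So, after removing countably many points, $Y$ has no $w^*$-isolated points. On the ball, $w^*$-convergence is uniform on $A$.

We choose $w^*$-compact convex sets $W_\sigma$, each a relative $w^*$-neighbourhood in the ball of a point of $Y$, such that any two elements of $W_\sigma$ differ on $A$ by at most $\epsilon_{|\sigma|}$. Given $W_\sigma$, take two points of $Y$ in its relative interior, and a unit vector on which they differ by more than $1/2$. Small neighbourhoods of these points give $W_{\sigma\pm}\subset W_\sigma$ at distance at least $1/2$ from each other.

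Choose arbitrary points in the sets of length $n$ and average them backwards. A $w^*$-cluster point of these finite trees, as $n\to\infty$, gives $y_\sigma\in W_\sigma$ with $2y_\sigma=y_{\sigma+}+y_{\sigma-}$. Put $d_\sigma=(y_{\sigma+}-y_{\sigma-})/2$. ∎

In the rest of this section $C$ denotes absolute constants.

**Lemma 2.2** *For every integer $m\ge3$ there is $\Psi_m\in C^\infty(\mathbf R^2)$, bounded by $C$ together with its first two derivatives, such that $\Psi_m(t,u)=0$ for $|t|\ge1$, and $\Psi_m(t,u)=(1-|t|)u$ on a neighbourhood of*
$$\left\{(t,u):\ \tfrac1m\le|t|\le1-\tfrac1m,\ \ |u|\le\tfrac3{4m}\right\}.$$

**Proof.** Take a smooth $\vartheta:\mathbf R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put
$$N(t,u)=\big(t^2+u^2(1-\vartheta(u/t))\big)^{1/2},\qquad N(0,u)=|u|.$$
Let $H(\tau,u)=\tau u\,\vartheta(u/\tau)$ for $\tau>0$, and $H(\tau,u)=0$ for $\tau\le0$. These functions are smooth off the origin and positively homogeneous of degrees $1$ and $2$ respectively. In particular $H$ and $uN$ have Lipschitz gradients.

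The function $\Psi=H(1-N,u)$ has compact support, vanishes for $|t|\ge1$, and equals $u-uN$ near the origin. Hence it has a Lipschitz gradient. It equals $(1-|t|)u$ when $|u|\le\min\{|t|,1-|t|\}$, and it is smooth except at the three points $p=(0,0),(\pm1,0)$. Let $T_p$ be its affine Taylor polynomial at $p$, and put
$$\Psi_m=\Psi-\sum_p\vartheta(4m|\cdot-p|)\,(\Psi-T_p).$$
This function is smooth and differs from $\Psi$ only within distance $1/(2m)$ of the three points. There $\Psi-T_p$ is $O(m^{-2})$ and its gradient is $O(m^{-1})$, which gives the bounds. Finally, $T_{(\pm1,0)}=0$, so $\Psi_m$ vanishes for $|t|\geq1$. ∎

**Proposition 2.3** *Let $E=\mathbf R\times F$ with $F^*$ nonseparable. Let $A\subset F$ be compact, $R\ge1$ and $0<\epsilon<1$. There are $f\in\mathcal S(E)$, a closed set $Z\subset E$ and a compact set $T\subset[-R,R]$ such that:*

*a) $|f|,\|f'\|\le CR^2$ and $\operatorname{Lip}f'\le C$;*

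*b) $T\times A\subset Z$ and $\operatorname{meas}([-R,R]\setminus T)\le2R\epsilon$;*

*c) $\omega(f;z)\ge1/4$ for $z\in Z$, and $\omega(f;z)=0$ for $z\notin Z$.*

**Proof.** Enlarging $A$, we may assume that its linear span is dense in $F$. Choose integers $m_n\ge3$ with $\sum_{n\ge0}2/m_n\le\epsilon/2$, and put $r_0=R$, $r_{n+1}=r_n/(2m_n)$. Choose integers $0=L_0<L_1<\dots$ such that a simple random walk from $0$ fails to reach $\pm(k+1)$ in $L_{k+1}-L_k$ steps with probability at most $2^{-k-2}\epsilon$. Apply Lemma 2.1 with $\epsilon_k=r_{L_{k+1}}$.

*The intervals.* The only interval of level $0$ is $[-R,R]$. An interval $I=[c_I-r_n,c_I+r_n]$ of level $n$ is cut into $2m_n$ equal closed intervals. We discard the four which contain $c_I$ or an endpoint of $I$. The others are the children of $I$.

An interval $I$ of level $n\in[L_k,L_{k+1})$ carries a label $(\sigma,p)$, where $|\sigma|=k$ and $p$ is an integer with $|p|\le k+1$. The first label is $(\emptyset,0)$. Put
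$$d_I=d_\sigma,\qquad y_I=y_\sigma+\frac p{k+1}d_\sigma,\qquad \kappa_I=\begin{cases}1/(k+1),&|p|\le k,\\0,&|p|=k+1.\end{cases}$$
If $\kappa_I\ne0$, the children to the left of $c_I$ receive the label $(\sigma,p+1)$, and those to the right receive $(\sigma,p-1)$. If $\kappa_I=0$, the label is kept. When $n+1=L_{k+1}$, a child with label $(\sigma,\pm(k+1))$ is relabelled $(\sigma\pm,0)$, and all other children are discarded. Thus every remaining child $J$ of $I$ satisfies
$$y_J=y_I\pm\kappa_Id_I, \tag{2.1}$$
with $+$ on the left of $c_I$ and $-$ on the right.

Let $T$ be the set of points lying in intervals of all levels. The cutting produces equally many left and right children. So the choice of $m_n$ and $L_k$ gives the measure estimate in b).

*The function.* Put $a_i=1+2^{-i}$, $i\geq1$. Take smooth $\vartheta_i:\mathbf R\to[0,1]$, supported in $[-a_i,a_i]$ and equal to $1$ near $[-a_{i+1},a_{i+1}]$, with $|\vartheta_i'|\le C2^i$ and $|\vartheta_i''|\le C4^i$. For $I$ of level $n$, with ancestors $I_0\supset\dots\supset I_{n-1}$, define
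$$\chi_I(x)=\prod_{j<n}\vartheta_{n-j}\Big(\frac{d_{I_j}(x)}{r_{j+1}}\Big),\qquad u_I(t,x)=\kappa_Ir_n^2\,\Psi_{m_n}\Big(\frac{t-c_I}{r_n},\frac{d_I(x)}{r_n}\Big)\chi_I(x).$$
Since $r_{j+1}\ge6^{n-j-1}r_n$, we have $\|\chi_I'\|\le C/r_n$ and $\|\chi_I''\|\le C/r_n^2$. Therefore
$$|u_I|\le Cr_n^2,\qquad\|u_I'\|\le Cr_n,\qquad\|u_I''\|\le C\kappa_I. \tag{2.2}$$
The smooth function $u_I$ is supported in the closed set
$$S_I=I\times\{x:\ |d_{I_j}(x)|\le a_{n-j}r_{j+1}\ \ \forall j<n\},$$
and it vanishes with all its derivatives when $t$ is an endpoint of $I$. By the choice of $\epsilon_k$, we have $I\times A\subset S_I$.

Let $J$ be a child of $I$. Then $S_J\subset S_I$ and $\chi_I=1$ near $S_J$. On $S_J$ we also have $|d_I(x)|\le3r_n/(4m_n)$. By Lemma 2.2,
$$u_I(t,x)=\kappa_I(r_n-|t-c_I|)\,d_I(x)\quad\text{near }S_J. \tag{2.3}$$
The same then holds for every descendant $J$ of $I$.

Let $f_n$ be the sum of the $u_I$ of levels less than $n$. Intervals of one level do not overlap, so $f_n$ and $f_n'$ converge uniformly by (2.2). Put $f=\lim f_n$. For $y\in F^*$ let $\Lambda(y)$ be the bilinear form $((\tau,v),(\tau',v'))\mapsto\tau y(v')+\tau'y(v)$.

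Fix $z=(t,x)$ and $n<n'$. The intervals $I$ with $z\in S_I$ and $t\in\operatorname{int}I$ form a chain. If none has level $n$, then $(f_{n'}-f_n)''(z)=0$. Otherwise let $I$ be the one of level $n$, and $J$ the last one of level less than $n'$. By (2.1) and (2.3),
$$(f_{n'}-f_n)''(z)=\Lambda(y_J-y_I)+u_J''(z). \tag{2.4}$$
All $y_I$ lie in the unit ball. Taking $n=0$ we get $\|f_{n'}''\|\le C$. If $n\ge L_k$, then $\|u_J''\|\le C/(k+1)$, and $|y_J-y_I|\le2\sum_{i\ge k}\epsilon_i$ on $A$. So Proposition 1.4 applies with the subspace $\mathbf R\times\operatorname{span}A$. This gives $f\in\mathcal S(E)$ and a).

*The oscillation.* Let $Z_n$ be the union of the sets $S_I$ of level $n$, and $Z=\bigcap_nZ_n$. Then $T\times A\subset Z$. Outside the closed set $Z_n$ we have $f=f_n$. Hence $\omega(f;z)=0$ for $z\notin Z$.

Let $z=(t,x)\in Z$. Then $z\in S_{I_n}$ and $t\in\operatorname{int}I_n$ for an infinite chain $(I_n)$. At the endpoints of $I_n$ all terms of level at least $n$ have zero derivative. By (2.1) and (2.3), the slope of $\partial_xf(\cdot,x)$ over $I_n$ is exactly $y_{I_n}-y_\emptyset$. The slopes for $n=L_k$ and $n=L_{k+1}$ differ by some $\pm d_\sigma$. Remark 1.5 gives $\omega(f;z)\ge1/4$. ∎

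**Theorem 2.4** *Let $E$ be separable and $E^*$ nonseparable.*

*a) For every Borel probability measure $\mu$ on $E$ there is $f\in\mathcal S(E)$, with $f'$ Lipschitz, such that $G(f)$ is $\mu$-null.*

*b) For every $\sigma$-compact set $S\subset E$ there is $f\in C^{1,1}(E)$, with $f'$ Lipschitz, such that $G(f)\cap S=\emptyset$.*

**Proof.** In case a) let $S$ be a $\sigma$-compact set of full measure. In both cases write $S\subset\mathbf R\times\bigcup_jA_j$, with $A_j$ compact and increasing. Let $f_j,Z_j,T_j$ be given by Proposition 2.3 for $A_j$, $R=j$ and $\epsilon=2^{-j}$. By the Borel–Cantelli lemma, the Borel set $N$ of those $t$ which miss infinitely many $T_j$ has Lebesgue measure zero.

With $C$ from Proposition 2.3, choose $c\in(0,1)$ such that $2C\sum_{i\ge1}c^i<1/4$, and put $g=\sum_{j\geq1}c^jf_j$. By Proposition 1.4, $g\in\mathcal S(E)$ and $g'$ is Lipschitz.

Let $z=(t,x)$ with $t\notin N$ and $x\in\bigcup_jA_j$. Then $z\in Z_j$ for some $j$. For the least such $j$,
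$$\omega(g;z)\ge\frac{c^j}4-2C\sum_{i>j}c^i>0. \tag{2.5}$$

a) By Fubini's theorem there is $\theta$ with $\mu((N+\theta)\times F)=0$. Take $f(t,x)=g(t-\theta,x)$.

b) We treat $N$ by a classical one-dimensional construction (cf. [16]). Choose open sets $U_1\supset U_2\supset\dots\supset N$ with $\operatorname{meas}U_1\le1$ and $\operatorname{meas}(J\cap U_{n+1})\le2^{-n}\operatorname{meas}J$ for every component $J$ of $U_n$. Let $\zeta\in C^{1,1}(\mathbf R)$ satisfy, almost everywhere, $\zeta''=(-1)^n$ on $U_n\setminus U_{n+1}$ and $\zeta''=0$ outside $U_1$. For $t\in N$, the slopes of $\zeta'$ over the components containing $t$ have both $1$ and $-1$ as cluster points.

Put $f(t,x)=g(t,x)+M\zeta(t)$ with $M>\operatorname{Lip}g'$. If $t\in N$, then $\partial_tf(\cdot,x)$ is not differentiable at $t$. At the remaining points of $S$ we use (2.5), since $\partial_xf=\partial_xg$. ∎

We can now state the characterization.

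**Theorem 2.5** *For a separable Banach space $E$ the following are equivalent:*

*1) $E^*$ is separable;*

*2) for every $f\in C^{1,1}(E)$, the set $E\setminus G(f)$ is null for every nondegenerate Gaussian measure;*

*3) there is a Borel probability measure on $E$ for which no set $G(f)$, $f\in\mathcal S(E)$, is null;*

*4) there is a compact subset of $E$ which meets $G(f)$ for every $f\in C^{1,1}(E)$.*

**Proof.** A separable dual has the Radon–Nikodým property. A locally Lipschitz mapping from a separable Banach space into a space with this property is Gateaux differentiable outside a Borel set which is null for all nondegenerate Gaussian measures ([12], [1, Chapter 6]). So 1) implies 2).

Under 2), any nondegenerate Gaussian measure satisfies 3), and any compact set to which it gives positive measure satisfies 4). By Theorem 2.4, each of 3) and 4) implies 1). ∎

## 3 Spaces containing $\ell_1$.

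The functions of Section 2 are adapted to a given $\sigma$-compact set. If $E$ contains $\ell_1$, all parallel lines can be treated at once. We place a Riesz product in the mixed part of the Hessian, using rank-one steps whose effect on the two other parts is summable.

**Theorem 3.1** *Let the separable space $E$ contain an isomorphic copy of $\ell_1$, and let $0\ne h\in E$. There is $f\in\mathcal S(E)$, with $f'$ Lipschitz, such that $G(f)$ has Lebesgue measure zero on every line parallel to $h$.*

**Proof.** Write $E=\mathbf R\times F$ as before. Then $F$ contains $\ell_1$. By a theorem of A. Pełczyński [11], every separable Banach space containing $\ell_1$ has $C[0,1]$ as a quotient. So $F$ also has $C(\Omega)$ as a quotient, where $\Omega=\{-1,1\}^{\mathbf N}$. The adjoint of a surjection is an isomorphic embedding. Composing with the surjection, we see that it suffices to treat $F=C(\Omega)$.

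Let $\rho_j$ be the coordinate functions on $\Omega$, and $m$ the uniform product measure. We identify a density $p$ with the functional $k\mapsto\int kp\,dm$.

Divide the positive integers into consecutive blocks $B_n$ of $2^{8n}$ elements, $n\ge1$. For $j\in B_n$ put $\alpha_j=2^{-4n}$ and $b_j=2^{-6n}$. For $|\sigma|=j-1$, $j\in B_n$, let $\kappa_\sigma=1$ if
$$\Big|\sum_{i\in B_n,\ i\le l}b_i\sigma_i\Big|\le2^{-n}\qquad\forall l<j,$$
and $\kappa_\sigma=0$ otherwise. In the second case we say that the block has been stopped. By Kolmogorov's inequality, independent random signs stop $B_n$ with probability at most $4^{-n}$.

Starting from $p_\emptyset=1$ and $M_\emptyset=0$, define for $|\sigma|=j-1$
$$d_\sigma=\alpha_jp_\sigma\rho_j,\qquad p_{\sigma\pm}=p_\sigma\pm\kappa_\sigma d_\sigma,$$
$$\ell_\sigma(t,x)=t+d_\sigma(x)/b_j,\qquad M_{\sigma\pm}=M_\sigma\pm\kappa_\sigma b_j\,\ell_\sigma\otimes\ell_\sigma.$$
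Each $p_\sigma$ is a positive probability density. For an infinite sequence $\sigma$, let $\sigma|j$ denote its first $j$ terms.

*Claim:* The forms $M_\sigma$ are uniformly bounded. If $v=(\tau,k)$ and $v'=(\tau',k')$, where $k,k'$ depend on finitely many coordinates, then $M_{\sigma|j}[v,v']$ converges uniformly in $\sigma$.

Indeed,
$$b_j\,\ell_\sigma(v)\ell_\sigma(v')=b_j\tau\tau'+\big(\tau d_\sigma(k')+\tau'd_\sigma(k)\big)+d_\sigma(k)d_\sigma(k')/b_j.$$
By the stopping rule, the contributions of the first term have partial sums at most $2^{1-n}|\tau\tau'|$ in modulus within $B_n$. Those of the second term telescope to $\Lambda(p_{\sigma|j}-1)$, with $\Lambda$ as in (2.4). They vanish from a fixed index on when $k,k'$ depend on finitely many coordinates.

For the third term, let $p$ be the density just before $B_n$. The functions $p_{\sigma|j-1}\rho_j/p$, $j\in B_n$, are orthogonal in $L_2(p\,dm)$. Their squared norms are at most $(1+2^{-8n})^{2^{8n}}\le3$. Bessel's inequality gives, for every $k\in C(\Omega)$,
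$$\sum_{j\in B_n}d_{\sigma|j-1}(k)^2/b_j\le3\cdot4^{-n}\|k\|^2.$$
This proves the claim.

Take smooth $1$-periodic functions $\phi_j^+:\mathbf R\to[0,1]$, positive exactly on $(0,\frac12)+\mathbf Z$ and equal to $1$ on $[2^{-j-3},\frac12-2^{-j-3}]$. Put $\phi_j^-=\phi_j^+(\cdot+\frac12)$, and let $w_j$ be $1$-periodic with $w_j''=\phi_j^+-\phi_j^-$. For positive integers $\lambda_j$, to be chosen, define $\chi_\emptyset=1$ and
$$\chi_{\sigma\pm}=\chi_\sigma\,\phi_j^\pm(\lambda_j\ell_\sigma)\quad(|\sigma|=j-1),$$
$$u_j=b_j\lambda_j^{-2}\sum_{|\sigma|=j-1}\kappa_\sigma\chi_\sigma\,w_j(\lambda_j\ell_\sigma),\qquad f_j=u_1+\dots+u_j.$$
These functions are $1$-periodic in $t$ and have bounded derivatives of every order. At each point, at most one $\chi_\sigma$ of each length is nonzero.

Put $J_\sigma(x)=\{t\in[0,1]:\chi_\sigma(t,x)>0\}$. For each length these sets partition $[0,1]$ up to a finite set. Each is a finite union of intervals, whose number is bounded independently of $x$.

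We choose $\lambda_j$ and $s_j$ alternately, starting with $s_0=1$. For $\lambda_j$ large enough,
$$|u_j|+\|u_j'\|\le2^{-j}s_{j-1},\qquad \Big\|u_j''-\sum_{|\sigma|=j-1}\sum_\pm\chi_{\sigma\pm}(M_{\sigma\pm}-M_\sigma)\Big\|\le2^{-j} \tag{3.1}$$
on $E$, since every omitted term contains a factor $1/\lambda_j$. Because $\ell_\sigma(\cdot,x)$ is a translation, a large $\lambda_j$ also ensures, for all $x$:

(i) $\operatorname{meas}J_\sigma(x)\le(2-2^{-j})2^{-j}$ whenever $|\sigma|=j$;

(ii) the points $t$ lying in some $J_\sigma(x)$, $|\sigma|=j-1$, at which $(\phi_j^++\phi_j^-)(\lambda_j\ell_\sigma(t,x))\ne1$, form a set of measure at most $2^{-j}$.

Next choose $0<s_j\le s_{j-1}/2$ such that $\|\Delta_{s_j}f_j(z;h)-f_j''(z)h\|\le2^{-j}$ for all $z$. Put $f=\lim f_j$. By (3.1),
$$\|\Delta_{s_j}f(z;h)-f_j''(z)h\|\le3\cdot2^{-j}. \tag{3.2}$$

Given $z$, choose an infinite sequence $\sigma$ which extends all finite sequences $\sigma'$ with $\chi_{\sigma'}(z)>0$. For $j<j'$, (3.1) gives
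$$\Big\|f_{j'}''(z)-f_j''(z)-\sum_{j<i\le j'}\chi_{\sigma|i}(z)(M_{\sigma|i}-M_{\sigma|i-1})\Big\|\le2^{-j}. \tag{3.3}$$
The coefficients $\chi_{\sigma|i}(z)\in[0,1]$ do not increase with $i$. By Abel summation, the sum lies in the convex hull of $0$ and the forms $M_{\sigma|i}-M_{\sigma|j}$, $j<i\le j'$. The *Claim* and Proposition 1.4 show that $f\in\mathcal S(E)$ and that $f'$ is Lipschitz.

Fix $x$. By (i), (ii) and the Borel–Cantelli lemma, for almost every $t$ the point $z=(t,x)$ has two properties: $\chi_{\sigma|i}(z)$ is eventually a positive constant, and only finitely many blocks are stopped.

Let $B_n=\{j+1,\dots,j'\}$ be a block which is not stopped. Put $\alpha=2^{-4n}$ and $k=\sin\big(\alpha\sum_{l\in B_n}\sigma_l\rho_l\big)$. Independence gives
$$\|p_{\sigma|j'}-p_{\sigma|j}\|\ge\int k\,(p_{\sigma|j'}-p_{\sigma|j})\,dm=\operatorname{Im}(\cos\alpha+\mathrm i\,\alpha\sin\alpha)^{1/\alpha^2}.$$
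The right side tends to $e^{-1/2}\sin1>0$. The restriction of $(M_{\sigma|j'}-M_{\sigma|j})[h,\cdot]$ to $C(\Omega)$ is $p_{\sigma|j'}-p_{\sigma|j}$. So, by (3.3), the sequence $f_j''(z)h$ is not Cauchy. By (3.2), $z\notin G(f)$. ∎

## 4 Differentiability on a dense set in $C(K)$.

We first adapt the Borwein–Preiss iteration [3]. Quadratic penalties control only an $L_2$ norm. To obtain uniform convergence, at each step we freeze the function on the small set where it has moved too far.

**Lemma 4.1** *Let $P$ be a compact metric space, $\nu$ a finite Borel measure on $P$ with $\nu(P)\ge1$, and let $r,\epsilon>0$, $0<\delta<1$. Let $g$ be continuous on the ball $B(0,r)$ of $C(P)$, with $g\ge g(0)-\epsilon r^2$ there. Then there is $\bar v\in B(0,r)$ with the following property.*

*For every $s\in(0,r/2]$ there are an open set $O\subset P$ with $\nu(P\setminus O)\le\delta$, and $\ell\in C(P)^*$, such that $\bar v+v\in B(0,r)$ and*
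$$g(\bar v+v)\ge g(\bar v)+\ell(v)-128\,\nu(P)\,\epsilon\,\delta^{-1}s^2$$
*whenever $\|v\|\le s$ and $v=0$ outside $O$.*

**Proof.** Put $r_j=4^{-j}r$, $\epsilon_j=4^{-j}\epsilon$ and $\theta_j=32\cdot2^{-j}\epsilon/\delta$. We construct points $v_j$ and open sets $O_j$, starting from $v_0=0$ and $O_0=P$. With
$$g_j(v)=g(v)+\sum_{i<j}\theta_i\int(v-v_i)^2d\nu,\qquad Q_j=v_j+\{v:\ \|v\|\le r_j,\ v=0\text{ outside }O_j\},$$
they will satisfy
$$g_j(v_j)\le\inf_{Q_j}g_j+\epsilon_jr_j^2. \tag{4.1}$$
For $j=0$ this is the hypothesis.

Choose $v_{j+1}\in Q_j$ which minimizes $g_{j+1}$ on $Q_j$ up to $\epsilon_{j+1}r_{j+1}^2$ and satisfies $g_{j+1}(v_{j+1})\le g_{j+1}(v_j)=g_j(v_j)$. Put
$$O_{j+1}=O_j\cap\{|v_{j+1}-v_j|<r_j/4\}.$$
Then $Q_{j+1}\subset Q_j$, so (4.1) holds for $j+1$. Also (4.1) gives $\theta_j\int(v_{j+1}-v_j)^2d\nu\le\epsilon_jr_j^2$. Hence
$$\nu(O_j\setminus O_{j+1})\le16\epsilon_j/\theta_j=2^{-j-1}\delta.$$

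The closed sets $Q_j$ shrink to a point $\bar v$. Since $g_j(v_i)\le g_i(v_i)\le g_j(v_j)$ for $i\ge j$, we have $g_j(\bar v)\le g_j(v_j)$.

Given $s$, take $j$ with $r_j/8<s\le r_j/2$, and put $O=O_{j+1}$. On $O$ we have $|\bar v-v_j|\le r_j/2$. So every $v$ as in the statement satisfies $\bar v+v\in Q_j$, and therefore $g_j(\bar v+v)\ge g_j(\bar v)-64\epsilon s^2$. It remains to expand the quadratic terms of $g_j$ and to use $\sum_i\theta_i=64\epsilon/\delta$. ∎

Now let $E=C(K)$, with $K$ compact metric, and identify $E^*$ with the signed Borel measures on $K$. In the next two lemmas, $f\in\mathcal S(U)$ and $\operatorname{Lip}f'\le1$. We fix unit vectors $h_1,\dots,h_n$ and put
$$Y(x,s)=(\Delta_sf(x;h_i))_{i\le n}\in(E^*)^n,\qquad s>0.$$
The norm on $(E^*)^n$ is the sum of the norms of the coordinates. Then
$$\|Y(x,s)\|\le n,\qquad\|Y(x,s)-Y(y,s)\|\le2n\|x-y\|/s. \tag{4.2}$$

For elements $Y,Y'$ of a normed space put
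$$e(Y,Y')=\|Y\|+\|Y'-Y\|-\|Y'\|.$$
The function $e$ is $2$-Lipschitz in each variable, and
$$0\le e(Y,Y')\le2\min\{\|Y\|,\|Y'-Y\|\},\qquad e(Y,Y'')\le e(Y,Y')+e(Y',Y''). \tag{4.3}$$
It is additive over the coordinates of $(E^*)^n$ and over finite Borel partitions of $K$. For measures, a small value of $e(Y,Y')$ means that $Y'$ arises from $Y$ by adding mass, with almost no cancellation.

**Lemma 4.2** *For every $\gamma>0$ there is $\eta=\eta(n,\gamma)>0$ with the following property. Suppose that $B(x,3s)\subset U$, and that each function $D^2f(\cdot)[h_i,h_j]$, $i,j\le n$, has oscillation at most $\eta$ on this ball. Then there is $x'$ with $\|x'-x\|\le\gamma s$ and*
$$e\big(Y(x,s),Y(x',b)\big)\le\gamma\qquad\forall b\in(0,s].$$

**Proof.** Here $C$ denotes constants depending only on $n$. Let $\delta\in(0,1)$ be small, with $(n+1)\delta^2\le1$. Put
$$\beta=\delta^2,\qquad r=\beta s,\qquad\eta=\beta^4,\qquad Y_i=\Delta_sf(x;h_i).$$

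For $|\tau|\le s$ consider, on $B(x,2s)$, the function
$$\phi(y)=f(y+\tau h_i)-f(y)-\frac\tau s\big(f(y+sh_i)-f(y)\big).$$
By Taylor's formula with integral remainder, which follows from (1.1), its oscillation is at most $\eta s^2$. Also $\operatorname{Lip}\phi'\le4$. Increments of length $\sqrt\eta\,s$ give $\|\phi'\|\le3\sqrt\eta\,s=3\beta r$ on $B(x,s)$. Together with (4.2), this yields
$$\|f'(y+\tau h_i)-f'(y)-\tau Y_i\|\le C\beta(r+|\tau|)\quad\text{for }\|y-x\|\le(n+1)r,\ |\tau|\le s. \tag{4.4}$$

Let $P$ be the disjoint union of $\{1,\dots,n\}$ and $K$. Let $\nu$ be the counting measure on the first part and $\sum_i|Y_i|$ on the second. Then $1\le\nu(P)\le2n$. Write the elements of $C(P)$ as $v=(t,k)\in\mathbf R^n\times C(K)$, put $Ht=\sum_it_ih_i$, and define
$$g(t,k)=f(x+Ht+\beta k)-f'(x)[Ht+\beta k]-\tfrac12D^2f(x)[Ht,Ht]-\beta\sum_it_iY_i(k).$$
For $\|v\|\le r$ we have
$$f(x+Ht+\beta k)\ge f(x+Ht)+\beta f'(x+Ht)[k]-\tfrac12\beta^2r^2,$$
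$$f(x+Ht)\ge f(x)+f'(x)[Ht]+\tfrac12D^2f(x)[Ht,Ht]-C\eta r^2.$$
Applying (4.4) $n$ times, we also get $\|f'(x+Ht)-f'(x)-\sum_it_iY_i\|\le C\beta r$. Hence $g\ge g(0)-C\delta^4r^2$ on $B(0,r)$.

Let $\bar v=(\bar t,\bar k)$ be given by Lemma 4.1, and put $x'=x+H\bar t+\beta\bar k$. Then $\|x'-x\|\le(n+1)r=(n+1)\delta^2s$. Write $Y_i'=\Delta_bf(x';h_i)$.

If $r/2\le b\le s$, then (4.4) gives $\|Y_i'-Y_i\|\le C\beta$, so $e(Y_i,Y_i')\le C\delta$.

Let $b\le r/2$, and take $O$ and $\ell$ from Lemma 4.1 for the radius $b$. Since $\delta<1$, the set $O$ contains $\{1,\dots,n\}$. The function $\Phi(v)=g(\bar v+v)-g(\bar v)-\ell(v)$ satisfies
$$\Phi(v)\ge-C\delta^3b^2\quad\text{if }\|v\|\le b\text{ and }v=0\text{ outside }O. \tag{4.5}$$
Let $p_i\in C(P)$ equal $b$ at the point $i$ and $0$ elsewhere. We have
$$\Phi(p_i)+\Phi(-p_i)=f(x'+bh_i)+f(x'-bh_i)-2f(x')-b^2D^2f(x)[h_i,h_i]\le\eta b^2.$$
By (4.5), $\Phi(p)\le C\delta^3b^2$ for $p=p_i$. The same is true for $p=0$.

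Take $k\in C(K)$ with $\|k\|\le1$, vanishing outside $O$, and put $w=(0,bk)$. For both values of $p$,
$$-C\delta^3b^2\le\Phi(p\pm w)\le\Phi(p)\pm\Phi'(p)[w]+\tfrac12\beta^2b^2.$$
Thus $|\Phi'(p)[w]|\le C\delta^3b^2$. On the other hand,
$$\Phi'(p_i)[w]-\Phi'(0)[w]=\beta b^2(Y_i'-Y_i)(k).$$
Since $O\cap K$ is open in $K$, taking the supremum over $k$ gives $|Y_i'-Y_i|(O\cap K)\le C\delta$. We also have $|Y_i|(K\setminus O)\le\delta$. Applying (4.3) on each of these two sets, we obtain $e(Y_i,Y_i')\le C\delta$.

It remains to choose $\delta$ small in terms of $n$ and $\gamma$. ∎

At smaller scales, new mass may still appear and then disappear. We prevent this by applying the lemma again whenever a definite amount of mass has appeared.

**Lemma 4.3** *Let $x\in U$ and $0<\delta<1$. For every sufficiently small $s>0$ there is $x'$ with $\|x'-x\|\le\delta s$ and*
$$e\big(Y(x',a),Y(x',b)\big)\le9\delta\quad\text{whenever }0<b\le a\le s.$$

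**Proof.** Take an integer $J\ge2n/\delta+1$. Put $\gamma=\delta/(2nJ)$, and let $\eta$ be given by Lemma 4.2. By Proposition 1.3, for small $s$ we have $B(x,4s)\subset U$, and the functions $D^2f(\cdot)[h_i,h_j]$ have oscillation at most $\eta$ there.

Put $x_0=x$ and $s_0=s$. Given $(x_j,s_j)$, let $Y^j=Y(x_j,s_j)$, and let $x_{j+1}$ be given by Lemma 4.2. The function
$$b\mapsto\|Y(x_{j+1},b)-Y^j\|$$
is continuous on $(0,s_j]$. By (4.2), its value at $s_j$ is at most $2n\gamma<\delta$. If it stays below $\delta$, put $s_{j+1}=0$ and stop. Otherwise let $s_{j+1}$ be the largest $b$ at which it equals $\delta$. In that case $e(Y^j,Y^{j+1})\le\gamma$ gives
$$\|Y^{j+1}\|\ge\|Y^j\|+\delta/2.$$
By (4.2), the process stops after at most $J$ applications of Lemma 4.2. All of them are legitimate, because $\|x_j-x\|\le J\gamma s\le\delta s$ for $j\le J$. Let $x'$ be the last point.

If $s_{j+1}<b\le s_j$, then $\|x'-x_{j+1}\|\le J\gamma b$. Hence
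$$\|Y(x',b)-Y^j\|\le\delta+2nJ\gamma=2\delta.$$
By (4.3), $e(Y^j,Y^{j'})\le J\gamma\le\delta$ for $j\le j'$. The Lipschitz property of $e$ now gives the bound $\delta+4\delta+4\delta$. ∎

**Theorem 4.4** *Let $K$ be a compact metric space, $U\subset C(K)$ an open set, and let $f\in C^{1,1}(U)$ be twice strictly differentiable at every point of $U$. Then $G(f)$ is dense in $U$.*

**Proof.** Shrinking $U$ to an arbitrary small open ball and multiplying $f$ by a constant, we may assume that $\operatorname{Lip}f'\le1$. It is enough to find one point of $G(f)$.

Let $(h_i)$ be dense in the unit sphere, and take $x_0\in U$, $s_0=1$. Apply Lemma 4.3 successively at $x_{n-1}$, with the vectors $h_1,\dots,h_n$ and $\delta=2^{-n}$. Choose the radius $s_n\le s_{n-1}/2$ so that also $B(x_{n-1},4s_n)\subset U$, and call the resulting point $x_n$. Then $x_n$ converges to some $x\in U$, and $\|x-x_n\|\le2^{-n}s_{n+1}$.

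Fix $i$ and put $y(b)=\Delta_bf(x;h_i)$. Let $n\ge i$. For $s_{n+1}\le b\le s_n$ we have $\|y(b)-\Delta_bf(x_n;h_i)\|\le2\cdot2^{-n}$. Hence
$$e(y(a),y(b))\le17\cdot2^{-n}\quad\text{for }s_{n+1}\le b\le a\le s_n.$$
Adding these estimates by (4.3), we obtain
$$\|y(b)-y(a)\|\le\|y(b)\|-\|y(a)\|+34\cdot2^{-n}\quad\text{for }0<b\le a\le s_n. \tag{4.6}$$

Let $L=\limsup_{b\downarrow0}\|y(b)\|\le1$. There is $a\le s_n$ such that $\|y(a)\|\ge L-2^{-n}$ and $\|y(b)\|\le L+2^{-n}$ for all $b\le a$. By (4.6), $\|y(b)-y(a)\|\le36\cdot2^{-n}$ for these $b$. So $y(b)$ converges in norm as $b\downarrow0$, and its limit must be $D^2f(x)[h_i,\cdot]$.

The mappings $h\mapsto\Delta_bf(x;h)$ are $1$-Lipschitz. By density and homogeneity, $\Delta_bf(x;h)\to D^2f(x)[h,\cdot]$ in norm as $b\downarrow0$, for every $h$. The limit is linear in $h$, so it is two-sided. Thus $x\in G(f)$. ∎

Since $C[0,1]$ contains $\ell_1$, Theorems 3.1 and 4.4 give the following.

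**Corollary 4.5** *For every $f\in\mathcal S(C[0,1])$ the set $G(f)$ is dense. For every $h\ne0$ there is such an $f$ for which $G(f)$ is null on all lines parallel to $h$.*
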